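# A Sharp Small-Signal Limit on the Speed of Network-Independent Voltage Regulation in Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Pang, Low and Mei proved stability of distributed optimal frequency control on lossless networks with a locally convex energy function. Their theorem admits only passive exciters, which do not restore terminal voltage. This paper determines, for small signals, how far that restriction can be lifted in the same model of third-order generators and constant-power loads. Consider all grids whose damping rate (damping over inertia, for uncontrolled machines) is at least $d$ and which need static voltage support at most $\kappa$ from a given generator. If a proper linear controller destabilizes none of them, then a unit reactive step at constant active power leaves a voltage error of area at least $1/(d(k-\kappa))$. Here $k>\max(\kappa,0)$ is the generator's voltage stiffness at constant flux. The underlying bound also holds for centralized control of several exciters and turbines. A local excitation law attains it. Any number of generators can use this law together, with local exponential stability, provided that the rotors and the remaining controllers have damping rate $d$.

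## I. Introduction

A synchronous generator supports frequency through its turbine and voltage through its exciter. For the turbine there are controllers whose stability does not depend on the network. In [1], such a controller restores frequency and solves economic dispatch in a nonlinear network-preserving model. Two hypotheses govern the voltage side of that result: the energy function has a positive Hessian (A4), and each exciter is passive from $-E_q$ to $E_f$ (C2). In steady state, such an exciter supports voltage no better than a constant field. We ask how much voltage regulation is compatible with a guarantee for all networks.

It is classical that a fast voltage regulator can undamp rotor swings, and that a stabilizer can repair the damage in a given system [2]. Later work falls into two groups. The first gives conditions for stability. Lyapunov functions for systems with voltage regulators are constructed in [3], [4], in the former through a Popov criterion that restricts the gains. Decentralized conditions based on passivity and phase appear in [5], [6], and an exact network condition for a class of droop-controlled inverters in [7]. For constant field voltage, [8] identifies the convexity domain of the energy as the largest domain of passivity. The second group studies performance limits of a given system, such as those caused by zero dynamics [9] or expressed by Bode-type integrals [10].

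To our knowledge, neither group determines the best voltage regulation over all controllers that must work in every network. This paper does so. Its main features are:

1. *Lower bound:* It covers proper linear controllers of any order, with any stabilizer and any communication among the controlled generators.
2. *Test systems:* It already holds on radial grids with no additional voltage spread and arbitrarily small angle differences.
3. *Controller:* A local law meets the bound exactly, also for loaded generators, if their own damping rate is at least $d$.
4. *Operating range:* A4 can be relaxed at a linear cost in speed, up to the constant-flux limit and no further.
5. *Frequency control:* The law is compatible with the distributed controller of [1] under explicit damping and gain conditions, when the virtual loads are known and the capacity limits are inactive.

Several tools are borrowed. The energy function goes back to [11]. Converting stability for a range of gains into a Schwarz–Pick inequality is the method of [12]. The stability proof uses a Popov-type multiplier, as in [3] and the scale-free designs of [13], with a loop shift like that of [6]. Exciters that feed back voltage and electrical power are also familiar [14]. The contributions here are the test grids, the bound, and the gains that attain it.

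Sections II and III give the model and the problem. Section IV presents the controller, and Section V its optimality and stability. Section VI adds frequency control, Section VII works an example, and Section VIII concludes. The longer proofs are in the Appendix.

## II. Power System Models

### A. Power Network

The network is connected and lossless, with line susceptances $B_{ij}>0$. Bus $i$ has voltage $V_i\angle\theta_i$, damping $\tilde D_i>0$, and constant net demands $P_i^L,Q_i^L$ of either sign:

$$
\begin{aligned}
\tilde D_i\dot\theta_i&=P_{ei}-P_i^L-\sum\nolimits_jB_{ij}V_iV_j\sin(\theta_i-\theta_j),\\
0&=Q_{ei}-Q_i^L-\sum\nolimits_jB_{ij}\big(V_i^2-V_iV_j\cos(\theta_i-\theta_j)\big).
\end{aligned}\tag{1}
$$

At a bus without a generator, $P_{ei}=Q_{ei}=0$. The energy of a line is

$$W_{ij}=\tfrac12B_{ij}\big(V_i^2+V_j^2-2V_iV_j\cos(\theta_i-\theta_j)\big).$$

### B. Synchronous Generators

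We drop the bus index and put $\phi=\delta-\theta$. A generator has inertia $M>0$, damping $D>0$, field time constant $T>0$, and $d$-axis reactances $x>x'>0$. It obeys

$$\dot\delta=\omega,\qquad M\dot\omega=P^g-D\omega-P_e,\qquad T\dot E'=E_f-E_q,\tag{2}$$

$$P_e=\frac{E'V\sin\phi}{x'},\quad Q_e=\frac{E'V\cos\phi-V^2}{x'},\quad E_q=E'+\frac{x-x'}{x'}(E'-V\cos\phi).\tag{3}$$

This is the model of [1], with $Q_e$ given the sign of an injection. The energy of a generator is

$$U=\frac{E'^2+V^2-2E'V\cos\phi}{2x'}+\frac{E'^2}{2(x-x')}.$$

Its derivatives with respect to $\phi$, $\ln V$ and $E'$ are $P_e$, $-Q_e$ and $E_q/(x-x')$.

### C. Linearization

Stars mark equilibrium values. Let $v,e,p,q$ be the deviations of $\ln V,E',P_e,Q_e$. In linear equations, $\theta,\delta,\phi$ also denote deviations. At an operating point with $E'^*,V^*>0$ and $|\phi^*|<\pi/2$, define

$$
\begin{gathered}
A=\frac{E'^*V^*\cos\phi^*}{x'},\qquad \tau=\tan\phi^*,\qquad g=\frac{V^*}{x'\cos\phi^*},\qquad \rho=\frac{x'\sin\phi^*}{E'^*V^*},\\
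k=\frac{2V^{*2}}{x'}-A(1+\tau^2),\qquad c=\frac1{x'}+\frac1{x-x'}-A\rho^2g^2 .
\end{gathered}\tag{4}
$$

Differentiating (3) gives

$$p=A(\phi+\tau v+\rho ge),\qquad q=-\tau p-kv+ge,\qquad \frac{\Delta E_q}{x-x'}=\rho gp-gv+ce.\tag{5}$$

The Hessian form of $U$ is therefore

$$\phi p-vq+\frac{e\,\Delta E_q}{x-x'}=\frac{p^2}{A}+kv^2-2gve+ce^2.\tag{6}$$

## III. Formulation of Network-Independent Voltage Regulation

### A. Admissible Grids

Fix a set $\mathcal R=\{1,\dots,n\}$ of *regulating generators*, with operating points as in Section II-C. A *grid* consists of everything else: the network, the loads, and a set $\mathcal U$ of other generators with their controllers. It comes with an equilibrium at nominal frequency at which the regulating generators have the prescribed operating points.

Let $H$ be the Hessian of $\sum_{\rm lines}W_{ij}+\sum_{i\in\mathcal U}U_i$ in the variables $\xi=(\theta,v,\delta_{\mathcal U},e_{\mathcal U})$. A *rotation* is a common shift of all angles. For $\kappa\in\mathbb R^n$ and $d>0$, the class $\mathcal G(d,\kappa)$ consists of the grids that satisfy three assumptions.

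**H1:** The form
$$\mathcal Q_\kappa(\xi)=\xi^TH\xi+\sum\nolimits_{i\in\mathcal R}\kappa_iv_i^2\tag{7}$$
is nonnegative and vanishes only on rotations.

**H2:** The frequency controllers linearize to $\Delta P^g=-G(s)\omega$, with $G$ proper and internally stable, and
$$\frac{s}{s+d}\big(D-dM+G(s)\big)$$
is positive real. Here $M$ and $D$ are the diagonal matrices of inertia and damping.

**H3:** Each exciter in $\mathcal U$ linearizes to $\Delta E_{fi}=-h_i(s)\Delta E_{qi}$, with $h_i$ proper and internally stable. Both $h_i$ and $s/\big((s+d)(1+h_i)\big)$ are positive real.

Positive real means holomorphic, with nonnegative Hermitian part, in $\mathbb C_+=\{\operatorname{Re}s>0\}$. All controllers are finite-dimensional and continuously differentiable near the equilibrium.

H1 says that static voltage support $\kappa_i$ at each regulating bus suffices for the grid. H2 and H3 define the *damping rate* $d$. For constant $P^g$ and $E_f$ they reduce to $D_i/M_i\ge d$.

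Assumption A4 of [1] asks that the Hessian of the total energy be positive, which we read modulo rotations. It corresponds to one value of $\kappa$.

**Lemma 1.** A4 holds if and only if $c_i>0$ for all $i\in\mathcal R$ and H1 holds with $\kappa_i=\kappa_i^0:=k_i-g_i^2/c_i$.

*Proof.* The total Hessian form is $\xi^TH\xi$ plus (6) for each $i\in\mathcal R$. Use $p_i$ as a coordinate in place of $\delta_i$, and minimize over $(p_i,e_i)$. ∎

### B. Controllers and Voltage Stiffness

A *controller* for $\mathcal R$ is any real, proper, finite-dimensional linear time-invariant system, for example the linearization of a smooth nonlinear law. It may read the states and the terminal variables $(\theta_i,v_i)$ of all regulating generators, and hence also $p_i$, $q_i$ and $\Delta E_{qi}$. It sets all their inputs $E_{fi}$ and $P_i^g$.

The controller is *safe* for $\mathcal G(d,\kappa)$ if no grid in this class gives the linearized closed loop a *growing mode*, that is, a nonzero solution proportional to $\exp(st)$ with $s\in\mathbb C_+$.

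The controlled generators have a proper rational terminal description

$$\begin{pmatrix}p\\q\end{pmatrix}=-Z(s)\begin{pmatrix}\theta\\v\end{pmatrix},\qquad Z=\begin{pmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix}.\tag{8}$$

At constant active power we have $q=-K(s)v$, where

$$K=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}\tag{9}$$

is the *voltage stiffness*. Since $\delta$ and $E'$ are states, (5) gives $Z_{11}(\infty)=\operatorname{diag}(A_i)$ and $K(\infty)=\operatorname{diag}(k_i)$ for every controller.

A single generator restores its voltage only if $K$ has a pole at zero. For a passive exciter $h$ and $c>0$, equations (2) and (5) give $K(0)=\kappa^0$, as for a constant field.

## IV. Controller Design

For $i\in\mathcal R$ and $\kappa_i<k_i$, consider the excitation law

$$E_{fi}=E_{qi}-\frac{T_i\,d\,(k_i-\kappa_i)}{g_i}\left[\ln\frac{V_i}{V_i^*}+\rho_i(P_{ei}-P_{ei}^*)\right].\tag{10}$$

It uses local measurements and the generator's own operating point. The first term cancels the flux decay, so that

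$$g_i\dot e_i=-d(k_i-\kappa_i)(v_i+\rho_ip_i).$$

Setting $p=0$ in (5) gives the stiffness

$$K_{\rm opt}(s)=\operatorname{diag}\left(k_i+\frac{d(k_i-\kappa_i)}{s}\right).\tag{11}$$

The power term does not affect (11). Its weight $\rho_i$ cancels an indefinite cross term in the stability proof.

## V. Optimality and Stability

### A. Optimality

For $0<\eta<\pi/3$, call a grid *$\eta$-flat* if:

- it is radial, and its generators have constant $P^g$ and $E_f$;
- its bus voltages and the voltages $E'^*$ of its generators lie between $\min_{\mathcal R}V_i^*$ and $\max_{\mathcal R}V_i^*$;
- the angle across each of its lines and generators is at most $\eta$.

The generators of such a grid trivially satisfy the passivity conditions C1 and C2 of [1].

**Theorem 2.** Fix $d>0$, $\kappa\in\mathbb R^n$ and $\eta\in(0,\pi/3)$. Suppose a controller produces no growing mode in any $\eta$-flat grid of $\mathcal G(d,\kappa)$, as is the case when it is safe. Then:

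1. $\kappa_i\le k_i$ for every $i\in\mathcal R$.
2. For every vector $u$ with nonnegative entries and every real $s>0$ that is not a pole of $K$,
$$\sum_i\kappa_iu_i^2\ \le\ u^TK(s)u\ \le\ u^TK_{\rm opt}(s)u.\tag{12}$$
3. If $n=1$ and $\lim_{s\downarrow0}sK(s)=d(k-\kappa)$, then $K=K_{\rm opt}$.

The proof is in Appendix A. It builds grids in which a remote rotor acts as an inertia on the terminal *voltages*, while exchanging almost no active power with the regulating generators. A stabilizer driven by speed or power cannot see such an oscillation.

### B. Stability

**Theorem 3.** Let every regulating generator use (10), with $\kappa_i<k_i$. Suppose H1 and H3 hold, and H2 holds for the generators of $\mathcal R\cup\mathcal U$ taken together. Then the nonlinear system (1)–(3), (10) has locally solvable algebraic equations, and its equilibrium is locally exponentially stable modulo rotations.

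The proof is in Appendix B. In particular, if $D_i\ge dM_i$ on $\mathcal R$, then (10) with constant mechanical power is safe. It attains the upper bound in (12) for all $u$ and $s$ at once, so neither communication nor turbine action improves that bound.

**Corollary 4.** Let $n=1$ and $k>\max(\kappa,0)$. Start the linearized generator at rest, hold $p=0$, and apply a unit step in $q$. Every safe controller gives

$$\int_0^\infty|v(t)|\,dt\ \ge\ \frac1{d(k-\kappa)}.\tag{13}$$

If $D\ge dM$, then (10) with constant mechanical power is safe and gives equality. No controller that is safe for every $d>0$ achieves $v(t)\to0$.

*Proof.* We may assume that $v$ is integrable. Its transform is $-1/(sK(s))$, so $\int|v|\,dt\ge1/(s|K(s)|)$ for small $s>0$. By (12), $\limsup_{s\downarrow0}s|K(s)|\le d(k-\kappa)$, which proves (13).

Under (10), $v(t)=-k^{-1}\exp(-d(k-\kappa)t/k)$, which gives equality. Finally, a response of a finite-dimensional linear system that tends to zero is integrable. This contradicts (13) as $d\to0$. ∎

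Take the grids allowed by A4, so that $\kappa=\kappa^0$. The least area is then $c/(dg^2)$. At zero active power it equals

$$\frac1{d\,V^{*2}}\cdot\frac{x\,x'}{x-x'}.$$

The stability theorem of [1] places no lower bound on $D/M$. For a generator with $k>0$, its condition C2 therefore cannot be replaced by any condition that admits an exciter restoring voltage in this test.

## VI. Implementation with Optimal Frequency Control

We now check H2 and H3 for the controllers of [1, Sec. IV]. Its primary controller has $G_i=1/(s+k_{\omega i})$, and its exciter has $h_i=k_{Ei}/(s+1)$.

For its distributed controller, assume that the virtual loads are known and that the capacity limits are inactive, with their multipliers at zero. With one variable $z$ per communication link, the linearization is

$$\dot P=-K_P(\omega+\Gamma P+\mu),\qquad \dot\mu=K_\mu(P-CC^T\mu-Cz),\qquad \dot z=K_zC^T\mu.\tag{14}$$

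Here $P=\Delta P^g$, the matrix $\Gamma=\operatorname{diag}(f_i'')\succ0$ contains the cost curvatures, and $C$ is the incidence matrix of the communication graph. The gain matrices are positive diagonal. Only $Cz$ influences the system, so we take $(P,\mu,Cz)$ as the state.

**Lemma 5.**

1. The primary controller satisfies H2 if $D_i\ge dM_i$.
2. The exciter satisfies H3 if $d\le1+1/k_{Ei}$.
3. Let $\gamma>0$ be a lower bound for all $D_i-dM_i$ and $f_i''$ among the generators using (14). Then (14) satisfies H2 if
$$\min_ik_{\mu i}\ge\frac{d(1+\beta^2)}{\gamma},\qquad \beta=\max_i\Big(f_i''+\frac{d}{2\gamma k_{Pi}}\Big).\tag{15}$$

The proof is in Appendix C. These conditions involve neither the power network nor the communication graph. When they hold together with H1, Theorem 3 makes the optimal dispatch locally exponentially stable while the regulating generators have stiffness $K_{\rm opt}$. We make no claim for the variant of [1, Sec. VI] that estimates the loads.

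## VII. An Example

Take $x=1.8$, $x'=0.3$, $T=8$ s, $V^*=E'^*=1$, $\phi^*=0$ and $d=0.2\ {\rm s}^{-1}\le D/M$. Then $k=g=10/3$ and $\kappa=\kappa^0=5/9$.

After a reactive step of $0.01$, the static voltage error of a passive exciter is $-0.018$. The law (10) is $E_f=E_q-\frac43\ln V$ and gives $v(t)=-0.003\exp(-t/6)$. No safe controller gives a smaller error area.

Now consider a proportional regulator $\Delta E_f=-K_A\Delta V$, with constant $P^g$ and any stabilizer driven by speed or electrical power. The stabilizer has zero input when $p=0$, so

$$K(s)=\frac{10}3\Big(1+\frac{K_A-5}{8s+6}\Big).$$

Letting $s\to\infty$ in (12) shows that safety requires $K_A\le19/3$.

Ordinary swing frequencies give nearly the same limit. For a grid resonance at $\Omega$, put $\lambda=(k-\kappa)/\Omega^2$ in Appendix A. The limiting characteristic equation is

$$(s^2+0.2s+\Omega^2)(s+0.75)+0.15(K_A-5)\Omega^2=0.$$

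At $0.5$ Hz, Routh's test gives a root in $\mathbb C_+$ whenever $K_A>6.43$. The much larger gains used in practice must therefore rely on more knowledge of the grid than A4 and a damping rate.

## VIII. Conclusion

In the lossless third-order model, the largest integral voltage gain that is safe for all grids in $\mathcal G(d,\kappa)$ is $d(k-\kappa)$, for a generator with $\kappa<k$ and $D\ge dM$. A local law attains it and can be combined with distributed optimal frequency control.

The results are local, and (10) needs new set points when the dispatch changes. The worst-case grids have flat profiles but large internal voltage sensitivities. The sharp limit for uniformly well-conditioned grids remains open.

## References

[1] Z. Wang, F. Liu, J. Z. F. Pang, S. H. Low and S. Mei, "Distributed optimal frequency control considering a nonlinear network-preserving model," arXiv:1709.01543, 2017.

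[2] F. P. deMello and C. Concordia, "Concepts of synchronous machine stability as affected by excitation control," *IEEE Trans. Power App. Syst.*, vol. 88, 1969.

[3] N. Kakimoto, Y. Ohsawa and M. Hayashi, "Transient stability analysis of multi-machine power system with automatic voltage regulators via Lyapunov's direct method," *Mem. Fac. Eng. Kyoto Univ.*, vol. 42, no. 3, 1980.

[4] H. Miyagi and A. R. Bergen, "Stability studies of multimachine power systems with the effects of automatic voltage regulators," Tech. Rep. UCB/ERL M84/39, 1984.

[5] C. Spanias and I. Lestas, "A system reference frame approach for stability analysis and control of power grids," arXiv:1809.09894, 2018.

[6] J. Niehues, R. Delabays, A. Büttner and F. Hellmann, "Small-signal stability of power systems with voltage droop," arXiv:2411.10832, 2024.

[7] I. Bačić et al., "A graph-theoretic view on the small-signal stability of inverter-based power grids," arXiv:2607.08260, 2026.

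[8] T. Ishizaki, T. Nishino and A. Chakrabortty, "Equilibrium-independent passivity of power systems: A link between classical and two-axis synchronous generator models," arXiv:2304.00987, 2023.

[9] J. Björk and K. H. Johansson, "Control limitations due to zero dynamics in a single-machine infinite bus network," arXiv:1911.07501, 2019.

[10] X. Peng, Z. Sun, Z. Li and F. Liu, "Performance limits and tradeoffs of power systems synchronization recovery in complex-frequency representation," arXiv:2610.02719, 2026.

[11] N. Tsolas, A. Arapostathis and P. Varaiya, "A structure preserving energy function for power system transient stability analysis," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[12] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[13] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," arXiv:1804.00729, 2018.

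[14] Y. Wang, D. J. Hill, R. H. Middleton and L. Gao, "Transient stability enhancement and voltage regulation of power systems," *IEEE Trans. Power Syst.*, vol. 8, 1993.

## Appendix

### A. Proof of Theorem 2

By scaling and continuity, it suffices to consider $u$ with positive entries and $|u|=1$. Put

$$w(s)=s(s+d),\qquad R(s)=u^T\big(K(s)-\operatorname{diag}\kappa\big)u .$$

On $\mathbb C_+$, the function $w$ avoids $(-\infty,0]$. Let $\mathcal X$ be the finite set consisting of the eigenvalues of the state matrix behind (8) and the zeros of $\det Z_{11}$. Steps 1–3 prove that

$$R(s)+\lambda w(s)\ne0\qquad\text{for all }\lambda>0,\ s\in\mathbb C_+\setminus\mathcal X.\tag{A.1}$$

*Step 1: The test grids.* Fix $\lambda>0$. We shall choose $N$ large, then $\varepsilon>0$ small, then $\zeta>0$ small. Put

$$V_0=\min_iV_i^*,\qquad \tau_0=\tan\eta,\qquad \alpha=2-\sec\eta>0,\qquad y_i=N+\frac1N-\kappa_i>0.$$

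Besides the regulating buses, the grid has a hub $0$, a load bus $\ell$, and one bus $i'$ for each $i\in\mathcal R$.

- Bus $i'$ has voltage $V_i^*$. It is joined to bus $i$ at zero angle, with $B_{ii'}V_i^{*2}=2y_i$. Its generator has $E'^*=V_i^*$, $\phi^*=0$, $x'=V_i^{*2}/(2y_i)$ and $M=\zeta$. Thus $A=k=2y_i$ for this generator.
- The hub has voltage $V_0$. It is joined to each bus $i$ at zero angle, with $B_{i0}V_i^*V_0=\varepsilon u_i$. Its generator has $E'^*=V_0$, $\phi^*=\eta$, $x'=V_0^2$ and $M_0=\lambda\varepsilon^2/(N\tau_0)^2$. Thus $A=\cos\eta$ and $k=\alpha$ for this generator.
- Bus $\ell$ has voltage $V_0$. It is joined to the hub with $\theta_0^*-\theta_\ell^*=\eta$ and $B_{0\ell}V_0^2=b$, where
$$\alpha+\varepsilon\sum_iu_i\Big(\frac{2V_0}{V_i^*}-1\Big)-\frac{4b(\sec\eta-1)}{\alpha}=\frac{\varepsilon^2}{N}.\tag{A.2}$$
For small $\varepsilon$, this gives $b>0$.

Every bus has $\tilde D=\zeta$. Every added generator has $D=dM$, $T=1$, $x=x'+\zeta$, and constant inputs $P^g=P_e^*$, $E_f=E_q^*$. Choose the net demands to balance each bus. The grid is then $\eta$-flat and satisfies H2 and H3.

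*Step 2: H1 holds.* A line with equilibrium angle $\eta_{ij}$ has Hessian form

$$B_{ij}V_i^*V_j^*\Big[\cos\eta_{ij}\big(\theta_i-\theta_j+(v_i+v_j)\tan\eta_{ij}\big)^2+\frac{2V_i^*}{V_j^*}v_i^2+\frac{2V_j^*}{V_i^*}v_j^2-\frac{(v_i+v_j)^2}{\cos\eta_{ij}}\Big].$$

Write $\theta,v$ for the vectors indexed by $\mathcal R$, and put $\nu_i=u_i(2V_i^*/V_0-1)>0$. On the subspace $e_{\mathcal U}=0$, completing squares and using (6) and (A.2) gives

$$
\begin{aligned}
\mathcal Q_\kappa={}&\frac{p_0^2}{\cos\eta}+S+\varepsilon\sum_iu_i(\theta_i-\theta_0)^2\\
&+\sum_i(\kappa_i+y_i+\varepsilon\nu_i)v_i^2-2\varepsilon v_0u^Tv+\frac{\varepsilon^2}{N}v_0^2,
\end{aligned}\tag{A.3}
$$

where

$$
\begin{aligned}
S={}&b\cos\eta\,\big(\theta_0-\theta_\ell+\tau_0(v_0+v_\ell)\big)^2+b\alpha\Big(v_\ell-\frac{\sec\eta}{\alpha}v_0\Big)^2\\
&+\sum_i\Big[\frac{p_{i'}^2}{2y_i}+2y_i(\theta_i-\theta_{i'})^2+y_i(v_i-2v_{i'})^2\Big].
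\end{aligned}
$$

Since $|u|=1$, the second line of (A.3) is at least

$$\frac{|v|^2+(\varepsilon v_0-Nu^Tv)^2}{N}.$$

Hence (A.3) is nonnegative and vanishes only on rotations. The full form is a rotation-invariant form independent of $\zeta$, plus $|e_{\mathcal U}|^2/\zeta$. A Schur complement therefore shows that H1 holds for small $\zeta$.

*Step 3: The response of the grid.* Let $Y(s)$ map $(\theta,v)$ to the powers $(p,q)$ that the grid draws from the regulating generators. A zero of $\det(Z+Y)$ in $\mathbb C_+\setminus\mathcal X$ gives a growing mode, provided that the internal equations of the grid are solvable there. All limits below are uniform on compact subsets of $\mathbb C_+\setminus\mathcal X$.

Write the flux equations of the added generators as

$$(s+1)e=-\zeta\,\Delta\big[(E'-V\cos\phi)/x'\big].$$

All coefficients of the linearized grid are then continuous at $\zeta=0$. At $\zeta=0$ we have $e_{\mathcal U}=0$. The equations for $\delta_{i'},\theta_{i'},v_{i'},\theta_\ell,v_\ell$ say that $S$ is stationary in these variables. They have a unique solution, at which every square in $S$ vanishes.

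The swing equation $M_0w\delta_0=-p_0$ and (5) give

$$p_0=-m(\theta_0-\tau_0v_0),\qquad m=\frac{M_0w\cos\eta}{M_0w+\cos\eta}.$$

The balance equations at the hub become

$$\Lambda\begin{pmatrix}\theta_0\\v_0\end{pmatrix}=\varepsilon\begin{pmatrix}u^T\theta\\u^Tv\end{pmatrix},\qquad \Lambda=\begin{pmatrix}\varepsilon\sum_iu_i+m&-\tau_0m\\-\tau_0m&\varepsilon^2/N+\tau_0^2m\end{pmatrix}.$$

The terminal powers are

$$p_i=\varepsilon u_i(\theta_i-\theta_0),\qquad q_i=(y_i+\varepsilon\nu_i)v_i-\varepsilon u_iv_0.$$

As $\varepsilon\to0$, we have $\tau_0^2m/\varepsilon^2\to\lambda w/N^2$. Thus $\Lambda$ is invertible for small $\varepsilon$, and

$$\varepsilon^2\Lambda^{-1}\to\operatorname{diag}\Big(0,\ \frac{N^2}{N+\lambda w}\Big).$$

In particular, the internal equations remain uniquely solvable for small $\zeta>0$. Letting $\zeta\to0$ and then $\varepsilon\to0$ gives $Y\to\operatorname{diag}(0,Y_N)$, where

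$$Y_N=\operatorname{diag}(y_i)-\frac{N^2uu^T}{N+\lambda w}=-\operatorname{diag}\kappa+\frac IN+N(I-uu^T)+\frac{N\lambda w}{N+\lambda w}uu^T.$$

By (9), $\det(Z+Y)\to\det Z_{11}\det(K+Y_N)$. In an orthonormal basis whose first vector is $u$, we see that

$$N^{1-n}\det(K+Y_N)\to R+\lambda w\qquad(N\to\infty).$$

Suppose (A.1) fails at $s_0$. The function $R+\lambda w$ is not identically zero, because $R$ is proper. Choose a closed disc about $s_0$ in $\mathbb C_+\setminus\mathcal X$ with no zero on its boundary. Choosing $N,\varepsilon,\zeta$ in turn makes $N^{1-n}\det(Z+Y)$ holomorphic on this disc and arbitrarily close to $(R+\lambda w)\det Z_{11}$. By Rouché's theorem it has a zero in the disc. An $\eta$-flat grid of $\mathcal G(d,\kappa)$ then has a growing mode, a contradiction. This proves (A.1).

*Step 4: The bound.* By (A.1), the function $F=R/w$ takes no negative real value on $\mathbb C_+\setminus\mathcal X$. Considering large real $s$ gives

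$$r:=R(\infty)=\sum_iu_i^2(k_i-\kappa_i)\ge0.$$

Letting $u$ tend to a coordinate vector proves assertion 1. If $R\equiv0$, the other assertions are immediate.

Otherwise $F$ is a nonconstant rational function, hence an open map to the Riemann sphere. If it had a zero, a pole or a negative value anywhere in $\mathbb C_+$, it would take negative values at infinitely many nearby points. So $F$ maps $\mathbb C_+$ into $\mathbb C\setminus(-\infty,0]$.

The principal branch $\psi=F^{-1/2}$ therefore maps $\mathbb C_+$ into itself and is positive on the positive axis. By the Schwarz–Pick lemma, $\psi$ does not increase hyperbolic distance. For $0<s_1<s_2$, this says

$$\Big|\ln\frac{\psi(s_2)}{\psi(s_1)}\Big|\le\ln\frac{s_2}{s_1}.$$

Consequently

$$\frac{s^2}{\psi(s)^2}=\frac{sR(s)}{s+d}$$

is positive and nondecreasing on $(0,\infty)$, with limit $r$ at infinity. Hence $0<R(s)\le r(1+d/s)$, which is (12).

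Under the hypothesis of assertion 3, this monotone function also tends to $r$ as $s\downarrow0$. It is then constant, so $K=K_{\rm opt}$. ∎

### B. Proof of Theorem 3

Up to sign, the Jacobian of the reactive balance equations with respect to $v$ is the $vv$ block of $H$, with $k_i+A_i\tau_i^2$ added on the diagonal for $i\in\mathcal R$. It is positive definite by H1 and $k_i>\kappa_i$. The system therefore reduces locally to an ordinary differential equation, and it suffices to study its linearization.

*Step 1: An identity for modes.* Consider a mode with $\sigma=\operatorname{Re}s\ge0$. The model equations give

$$(H\xi)_{\theta_i}=-s\tilde D_i\theta_i+\mathbf 1_{i\in\mathcal R}\,p_i,\qquad (H\xi)_{v_i}=\mathbf 1_{i\in\mathcal R}\,q_i\tag{B.1}$$

at every bus. For $i\in\mathcal U$ they give

$$(H\xi)_{\delta_i}=p_i,\qquad (H\xi)_{e_i}=-\frac{T_i\,s\,e_i}{(x_i-x_i')(1+h_i)}.$$

The swing equations of all generators read $p=-s(Ms+D+G)\delta$. Multiply $H\xi$ by $\bar\xi^{\,T}$, and use $\theta_i=\delta_i-\phi_i$ on $\mathcal R$. With $\mathcal Q_\kappa$ extended to a Hermitian form, we obtain

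$$
\begin{aligned}
0={}&\mathcal Q_\kappa(\xi)+s\sum_i\tilde D_i|\theta_i|^2+\bar\delta^{\,T}s(Ms+D+G)\delta\\
&+\sum_{i\in\mathcal U}\frac{T_i\,s\,|e_i|^2}{(x_i-x_i')(1+h_i)}+\sum_{i\in\mathcal R}X_i,
\end{aligned}\tag{B.2}
$$

where $X_i=\bar\phi_ip_i-\bar v_iq_i-\kappa_i|v_i|^2$.

Multiply (B.2) by $\bar s+d=|s+d|^2/(s+d)$ and take real parts. The first term is nonnegative by H1, and the second is nonnegative because $\operatorname{Re}[s(\bar s+d)]=|s|^2+d\sigma$. The third is nonnegative by H2, since

$$\frac{s(Ms+D+G)}{s+d}=Ms+\frac{s}{s+d}(D-dM+G).$$

The fourth is nonnegative by H3.

*Step 2: The regulating generators.* Drop the index $i$, and put

$$a=\rho p,\qquad \chi=-\frac{ge}{d(k-\kappa)}.$$

The law (10) says $s\chi=v+a$. From (5),

$$X=\frac{|p|^2}{A}+(k-\kappa)\big(|v|^2+d\bar\chi a+d\bar v\chi\big).$$

Using $s\chi=v+a$ and $\bar s=2\sigma-s$, we find

$$
\begin{aligned}
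\operatorname{Re}(\bar s\bar\chi a)&=\operatorname{Re}(\bar va)+|a|^2,\\
\operatorname{Re}(\bar s\bar v\chi)&=2\sigma\operatorname{Re}(\bar v\chi)-|v|^2-\operatorname{Re}(\bar va),\\
\operatorname{Re}(\bar\chi a+\bar v\chi)&=\sigma|\chi|^2.
\end{aligned}
$$

The terms $\operatorname{Re}(\bar va)$ cancel, leaving

$$\operatorname{Re}\big[(\bar s+d)X\big]=(\sigma+d)\frac{|p|^2}{A}+(k-\kappa)\big(\sigma|v+d\chi|^2+d|a|^2\big)\ge0.\tag{B.3}$$

*Step 3: Only the rotation remains.* All the real parts in (B.2), after multiplication by $\bar s+d$, must vanish. By H1, $\xi$ is a rotation through some angle $\vartheta$, so $v=0$ and $H\xi=0$. The second term gives $s\vartheta=0$.

For $i\in\mathcal R$, (B.3) gives $p_i=0$ and (B.1) gives $q_i=0$. Then (5) gives $e_i=\phi_i=0$. Hence $\omega=0$ and $\Delta E_q=0$, and the controller states vanish by internal stability. The only mode in the closed right half-plane is thus the rotation at $s=0$.

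A Jordan chain at zero would give a solution in which all angles drift at a common rate $\omega_0\ne0$, while the other variables are constant. Summing the active power equations would give

$$\Big(\sum_i\tilde D_i+\mathbf 1^T(D+G(0))\mathbf 1\Big)\omega_0=0.$$

The bracket is positive by H2 at small real $s$, so no such chain exists. The linearization modulo rotations is therefore Hurwitz. ∎

### C. Proof of Lemma 5

For assertion 1, the reciprocal of $sG_i/(s+d)$ is

$$s+d+k_{\omega i}+\frac{dk_{\omega i}}{s},$$

which is positive real. So is $s(D_i-dM_i)/(s+d)$.

For assertion 2, $h_i$ is positive real. The function $(1+d/s)(1+h_i)$ has a simple pole at zero with positive residue, and no other pole in the closed right half-plane. Its real part at $s=j\Omega$ is

$$1+\frac{k_{Ei}(1-d)}{1+\Omega^2}\ge0.$$

Hence it is positive real, and so is its reciprocal.

For assertion 3, first let $\omega=0$. Along (14), the function $P^TK_P^{-1}P+\mu^TK_\mu^{-1}\mu+z^TK_z^{-1}z$ has derivative $-2P^T\Gamma P-2|C^T\mu|^2$. If $P\equiv0$, then $\mu\equiv0$ and $Cz\equiv0$. LaSalle's principle gives internal stability.

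Now let $s=j\Omega\ne0$ and $P=-G\omega$. The equations (14) give

$$\bar\omega^TG\omega=\bar P^T\Gamma P+|C^T\mu|^2+j\Omega J,\tag{C.1}$$

where

$$J=\bar\mu^TK_\mu^{-1}\mu-\bar P^TK_P^{-1}P-\bar z^TK_z^{-1}z.$$

It follows that

$$\operatorname{Re}\big[s(\bar s+d)\,\bar\omega^T(D-dM+G)\omega\big]\ge\Omega^2\big[\gamma(|\omega|^2+|P|^2)-dJ\big].$$

If $|\Omega|\ge d/(2\gamma)$, the imaginary part of (C.1) gives $dJ\le2\gamma|\omega||P|$, so the bracket is nonnegative.

If $|\Omega|<d/(2\gamma)$, the first equation of (14) gives $|\mu|\le|\omega|+\beta|P|$. Then

$$J\le\frac{(1+\beta^2)(|\omega|^2+|P|^2)}{\min_ik_{\mu i}},$$

and the bracket is nonnegative by (15).

The matrix in H2 is thus proper and stable, with nonnegative Hermitian part on the imaginary axis. By the minimum principle for harmonic functions, it is positive real. ∎
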